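\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ind}{\mathbf 1}

\title{Sure Screening via Revised Chatterjee's Rank Correlation:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Peng and Zhou proposed to screen covariates of a censored survival time by the revised Chatterjee's rank correlation, and stated a sure screening theorem with exponential error bounds. Two examples with a single covariate show that the theorem is false as stated. We give a short proof of the same bounds, over the same range of rates, under corrected hypotheses. For the statistic analysed in the original proof, the only addition is a condition on the bias, and this condition is necessary apart from a boundary case. The argument uses one exact expectation and two classical inequalities. A separate lemma allows arbitrary breaking of Kaplan--Meier ties when follow-up is sufficient.
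\end{abstract}

\section{Introduction}

When covariates far outnumber observations, a common first step is to discard those whose marginal association with the response is weak. Since \citet{FL}, the guarantee sought for this step has been the sure screening property: with high probability, no active covariate is lost. The dependence measure $\xi$ of \citet{DSS} is a natural criterion, because it vanishes only under independence.

\citet{Ch} introduced a consistent rank estimator of $\xi$, and \citet{LH} extended it to a statistic $\xi_{n,M}$ with $M$ neighbours. \citet{Chen} used Chatterjee's estimator to screen uncensored data. \citet{ADN} bounded its bias under H\"older-type conditions, and \citet{Kr} did so under bounded variation. \citet{BD} showed that tests based on these statistics are not uniformly consistent, even against $\xi=1$. For censored data, \citet{CPZ} proposed the procedure XIM-SIS. Their main result, Theorem 2.1, asserts sure screening with exponential bounds. Its proof imports an algebraic identity and a convergence of means from the consistency proof of \citet{LH}, and a concentration lemma from \citet{Ch}.

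That theorem cannot be proved as printed, because it is false. Two steps of its proof fail. Lemma A.1 of \citet{CPZ} concerns a fixed tolerance and a fixed law, but is applied at tolerance $cn^{-\kappa}$ and uniformly over the covariates. Their Lemma A.2 treats randomly broken Kaplan--Meier ties as if they followed the true order of the event times.

This paper proves the corrected theorem directly. First, we evaluate the mean of the leading term of $\xi_{n,M}$ exactly, as an average of inner products of one function with its translates. This replaces the nearest-neighbour convergence argument, and no earlier result on the behaviour of Chatterjee's statistic is needed. Second, because the mean is exact, the same computation tells us when the bounds fail. Finally, we control the effect of ties and give a counterexample for each of the two faulty steps.

Several ingredients are borrowed. Replacing ranks by distribution function values and using bounded differences is the strategy of \citet{Ch}, and \citet{Chen} used the Dvoretzky--Kiefer--Wolfowitz inequality for the replacement. Similar neighbour counts occur in \citet{LH}, and a deletion and insertion argument occurs in \citet{DHY}. Writing the mean through products of conditional survival functions goes back to \citet{AC}; see also \citet{ACH}. We have not found the evaluation by translates, the lemma on ties, or the counterexamples in earlier work.

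Section 2 describes the procedure and states the results. Section 3 gives the counterexamples, and Section 4 concludes. The theorems are proved in the Appendix.

\section{Methodology and main results}

Let $T$ be an event time, $(X_1,\dots,X_p)$ a covariate vector, and $C$ a censoring time independent of $(T,X_1,\dots,X_p)$. Put $Y=\min(T,C)$ and $\Delta=\ind(T\le C)$. We have $n$ independent subjects, and both $p$ and the underlying law may depend on $n$. As in the lemmas of \citet{CPZ}, the distribution function $F_k$ of $X_k$ and the survival function $S$ of $T$ are taken to be continuous. The active set $\mathcal A$ indexes the covariates on which the conditional law of $T$ depends, and $s=|\mathcal A|$.

\subsection{The correlation $\xi$, the statistic $\xi_{n,M}$ and its bias}

Only pairs $(U,V)$ with uniform margins on $[0,1]$ will be needed. Set $G(u,v)=P(V\ge v\mid U=u)$ for $u\in[0,1]$, and $G(u,v)=0$ for other real $u$. Write $G_h(u,v)=G(u+h,v)$. Norms and inner products are those of $L^2(\mathbb R\times[0,1])$. The correlation is
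\begin{equation}\label{xi}
\xi(U,V)=\frac{\int_0^1\operatorname{Var}\{G(U,v)\}\,dv}{\int_0^1v(1-v)\,dv}=6\|G\|^2-2 .
\end{equation}
It lies in $[0,1]$, and equals $1$ exactly when $V$ is almost surely a function of $U$ \citep{DSS,Ch}.

Take $n$ independent copies $(U_i,V_i)$ and $1\le M<n$. Let $R_i$ be the rank of $V_i$. Let $j_m(i)$ index the $m$th observation to the right of $U_i$, with $j_m(i)=i$ if there is none. The statistic of \citet{LH} is
\begin{equation}\label{stat}
\xi_{n,M}(U,V)=-2+\frac{6\sum_{i=1}^n\sum_{m=1}^M\min\{R_i,R_{j_m(i)}\}}{(n+1)\{nM+M(M+1)/4\}} .
\end{equation}
We shall see that it concentrates at $\xi-b$, where
\begin{equation}\label{bias}
b(U,V)=3\int_0^1\|G_h-G\|^2q(h)\,dh,\qquad
q(h)=\frac{n-1}{M}\,P\{\mathrm{Bin}(n-2,h)<M\}.
\end{equation}
Expanding the binomial probability shows that $q$ is the average of the $\mathrm{Beta}(m,n-m)$ densities over $m=1,\dots,M$. Thus $q$ is a probability density with mean $(M+1)/(2n)$.

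\subsection{The screening procedure and its properties}

Put $U^{(k)}=F_k(X_k)$ and $V=S(T)$. The utility of the $k$th covariate and its estimate are
\begin{align*}
\omega_k&=\max\{\xi(U^{(k)},V),\ \xi(V,U^{(k)})\},\\
\hat\omega_k&=\max\{\xi_{n,M}(\hat F_k(X_k),\hat S(T)),\ \xi_{n,M}(\hat S(T),\hat F_k(X_k))\}.
\end{align*}
Here $\hat F_k$ is the empirical distribution function, and
\[
\hat S(t)=\prod_{i:\,Y_i\le t}\Bigl(1-\frac{\Delta_i}{\#\{j:Y_j\ge Y_i\}}\Bigr)
\]
is the Kaplan--Meier estimator. Fix $c>0$ and $0\le\kappa<1/2$. XIM-SIS retains the set $\hat{\mathcal A}=\{k:\hat\omega_k\ge cn^{-\kappa}\}$. The conditions of \citet{CPZ} are as follows.
\begin{itemize}
\item[(C1)] For some $\eta>0$ and a follow-up time $v>0$, $P(t\le T\le C)\ge\eta$ whenever $0<t\le v$.
\item[(C2)] $\min_{k\in\mathcal A}\omega_k\ge2cn^{-\kappa}$.
\end{itemize}
Their theorem claims that, for some $\Gamma>0$, (C1) gives
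\begin{equation}\label{one}
P\Bigl(\max_{k\le p}|\hat\omega_k-\omega_k|\ge cn^{-\kappa}\Bigr)\le O\bigl(p\exp\{-\Gamma n^{1-2\kappa}\}\bigr),
\end{equation}
and that adding (C2) gives
\begin{equation}\label{two}
P(\mathcal A\subseteq\hat{\mathcal A})\ge1-O\bigl(s\exp\{-\Gamma n^{1-2\kappa}\}\bigr).
\end{equation}

Censoring creates ties among the values $\hat S(T_i)$, so a correct statement must say how they are broken. We replace (C1) by the following condition.
\begin{itemize}
\item[(C1$'$)] One of the following holds.
\begin{itemize}
\item[(a)] Ties are broken in the order of the $S(T_i)$, and $M=O(\sqrt n)$.
\item[(b)] Ties are broken by any rule, $M$ is of exact order $\sqrt n$, and $P(C\ge T\mid T)\ge\eta$ almost surely for a constant $\eta>0$.
\end{itemize}
\end{itemize}
Case (a) gives the statistic that the original proof actually analyses, and it places no restriction on censoring. Case (b) includes random tie-breaking, with the order of $M$ used by \citet{CPZ}. In both cases the relevant bias is
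\[
\beta_k=\omega_k-\max\{(\xi-b)(U^{(k)},V),\ (\xi-b)(V,U^{(k)})\}.
\]
This deterministic quantity satisfies $0\le\beta_k\le\max\{b(U^{(k)},V),\,b(V,U^{(k)})\}$.

\begin{theorem}[Sure screening property]\label{main}
Assume (C1$'$).
\begin{itemize}
\item[(i)] If $\limsup_n n^\kappa\max_{k\le p}\beta_k<c$, then \eqref{one} holds. If this upper limit exceeds $c$, the probability in \eqref{one} tends to $1$ along a subsequence.
\item[(ii)] If $\liminf_n n^\kappa\min_{k\in\mathcal A}(\omega_k-\beta_k)>c$, then \eqref{two} holds. If this lower limit is less than $c$, the probability in \eqref{two} tends to $0$ along a subsequence.
\end{itemize}
In particular, (C2) and the first hypothesis of (i) give both \eqref{one} and \eqref{two}.
\end{theorem}

Thus, under (C1$'$) and outside the two cases of equality, the theorem covers every sequence of models in which the claimed bounds hold with error terms tending to zero. Its hypotheses are easy to check in the usual settings.

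\begin{theorem}[Controlling the bias]\label{suff}
Assume (C1$'$).
\begin{itemize}
\item[(i)] Suppose that the laws of $(U^{(k)},V)$, $k\in\mathcal A$, belong to a finite family not depending on $n$. Then (C2) implies \eqref{two}. If the supposition holds for all $k\le p$, then \eqref{one} holds with $\kappa=0$.
\item[(ii)] Suppose that $u\mapsto P(V\ge v\mid U^{(k)}=u)$ and $u\mapsto P(U^{(k)}\ge v\mid V=u)$ have total variation at most $r$ on $[0,1]$, with $r$ independent of $v$, $k$ and $n$. Then \eqref{one} holds for all $c>0$ and $0\le\kappa<1/2$, and (C2) implies \eqref{two}.
\end{itemize}
\end{theorem}

Part (i) needs no smoothness. Part (ii) applies with $r=1$ whenever these conditional probabilities are monotone, as they are for independent pairs and for all Gaussian copulas.

\section{Counterexamples}

Both examples have $p=1$, a law that does not depend on $n$, and any $M=O(\sqrt n)$. The error terms in \eqref{one} and \eqref{two} therefore tend to zero.

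\begin{example}[Dependence after the end of follow-up]\label{ex1}
Let $X_1$ and $W$ be independent and uniform on $(0,1)$, and let $C=1$. According to an independent fair coin, set $T=W$ or $T=1+X_1$. Then (C1) holds with $v=1/2$ and $\eta=1/4$. The variance of $P(X_1\ge x\mid T)$ is $x(1-x)/2$, so $\omega_1\ge1/2$. Hence (C2) holds with $c=1/4$ for every $\kappa$.

Break ties uniformly at random, as \citet{CPZ} do. Since $\hat S$ is constant on $[1,\infty)$, we have $\hat S(T_i)=\hat S(Y_i)$. Also, $(Y,\Delta)$ is independent of $X_1$. Each of the two rank statistics in $\hat\omega_1$ therefore has the law that it has for an independent continuous pair. For such a pair, $\xi=0$, $\|G_h-G\|^2=2h/3$ and $b=(M+1)/n$. Lemma \ref{conc} now gives $\hat\omega_1=O_P(n^{-1/2})$. So the probability in \eqref{one} tends to $1$, and that in \eqref{two} tends to $0$, for every $0\le\kappa<1/2$.

No other estimator can achieve \eqref{one} under (C1) alone. Indeed, replacing $1+X_1$ by $1+W$ makes $\omega_1=0$ without changing the law of the observed data.

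One might instead require $v$ in (C1) to be the right endpoint of the support of $C$, which forces $T$ to have an atom at $v$. To cover this reading, let $T$ equal $W$, $1$ or $1+X_1$, each with probability $1/3$. The same argument applies with $v=1$, $\eta=1/3$, $\omega_1\ge1/3$ and $c=1/6$.
\end{example}

\begin{example}[Slowly decaying bias without censoring]\label{ex2}
For $j\ge1$, cut $I_j=[1/(j+1),1/j)$ into $2^j$ intervals of length $a_j=2^{-j}/\{j(j+1)\}$. Let $f$ rise linearly from $0$ to $1$ on each of them. Take $X_1$ uniform on $(0,1)$, $T=1-f(X_1)$ and $C=2$. Then $T$ is uniform and $V=f(X_1)$. There is no censoring and there are no ties, so (C1) and (C1$'$) hold. Moreover $\omega_1=\xi(X_1,V)=1$, whereas $\xi(V,X_1)<1$.

Given $0<h\le1/8$, choose the largest $j$ with $h\le a_j/2$. Since $a_j/a_{j+1}\le6$, we have $1/12\le h/a_j\le1/2$, and also $j\le\log_2(1/h)$. For $u\in I_j$ outside its last subinterval, $|f(u+h)-f(u)|$ equals $h/a_j$ or $1-h/a_j$. Such $u$ fill at least half of $I_j$. As $G(u,v)=\ind\{f(u)\ge v\}$,
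\[
\|G_h-G\|^2\ge\int_0^{1-h}|f(u+h)-f(u)|\,du\ge\frac1{24j(j+1)}\ge\frac1{48\log_2^2(1/h)} .
\]
The density $q$ is at most $n$ and its mean tends to zero. For large $n$ it therefore gives mass at least $1/3$ to $[1/(2n),1/8]$, and
\[
\beta_1\ge\min\{b(X_1,V),\,1-\xi(V,X_1)\}\ge\frac1{48\log_2^2(2n)} .
\]
By Theorem \ref{main}(i), \eqref{one} fails for every $c>0$ and $0<\kappa<1/2$.
\end{example}

\section{Conclusion and Discussion}

The screening bounds follow from one fact: $\hat\omega_k$ concentrates at the explicit value $\omega_k-\beta_k$. Example \ref{ex2} shows that the bias cannot be ignored, and Example \ref{ex1} shows that (C1) does not control the ties. We do not claim that the follow-up requirement in (C1$'$)(b) is the weakest possible.

We have kept the original definition of $\hat\omega_k$, which evaluates $\hat S$ at $T_i$ even for censored subjects. A computable version uses $\hat S(Y_i)$ and breaks ties in decreasing order of $Y_i$. If $Y$ is continuous, case (a) of our theorems applies to this version with $Y$ in place of $T$ in the definitions of $\omega_k$ and $\beta_k$. Its target is then the dependence between $X_k$ and $Y$.

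\appendix
\section{Proof of Main Theorems}

We use two classical inequalities, each valid for all $x>0$.
\begin{itemize}
\item \emph{Dvoretzky--Kiefer--Wolfowitz} \citep{Ma}. The empirical distribution function $H_n$ of $n$ independent uniform variables satisfies $P(\sup_{0\le v\le1}|H_n(v)-v|\ge x)\le2e^{-2nx^2}$.
\item \emph{Bounded differences} \citep{Mc}. If a function $L$ of $n$ independent observations changes by at most $d$ when any one of them is replaced, then $P(|L-EL|\ge x)\le2e^{-2x^2/(nd^2)}$.
\end{itemize}

\begin{lemma}\label{conc}
For every pair $(U,V)$ with uniform margins, all $1\le M<n$ and all $t>0$,
\[
P\bigl(|\xi_{n,M}-(\xi-b)|\ge t+9M/n\bigr)\le4e^{-nt^2/288}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{conc}]
Call $\{i,j\}$ an \emph{edge} if $i\ne j$ and the ranks of $U_i$ and $U_j$ differ by at most $M$. Ties, which have probability zero, are ordered by index. Put
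\[
L=\frac1{nM}\sum_{\text{edges }\{i,j\}}\min(V_i,V_j),\qquad D=\max_i|R_i/n-V_i| .
\]

\textbf{Step 1: the mean of $L$.} Condition on $U_1=u$ and $U_2=u+h$, with $h>0$. The pair $\{1,2\}$ is an edge exactly when fewer than $M$ of the other $n-2$ points fall in $(u,u+h)$. This event has probability $Mq(h)/(n-1)$ and is conditionally independent of $(V_1,V_2)$. The conditional mean of $\min(V_1,V_2)$ is $\int_0^1G(u,v)G(u+h,v)\,dv$. Integrating over $u$ and $h$, and summing over the $n(n-1)$ ordered pairs, gives
\[
EL=\int_0^1\langle G,G_h\rangle\,q(h)\,dh .
\]
Translation preserves the norm, so $\langle G,G_h\rangle=\|G\|^2-\frac12\|G_h-G\|^2$. By \eqref{xi} and \eqref{bias},
\[
6EL-2=\xi-b .
\]

\textbf{Step 2: comparison with $\xi_{n,M}$.} Let $A\in[0,1]$ be the double sum in \eqref{stat} divided by $n^2M$. Then $\xi_{n,M}=6\theta A-2$, where
\[
\theta=\frac n{n+1}\cdot\frac n{n+(M+1)/4},\qquad 0\le1-\theta\le\frac1n+\frac{M+1}{4n}\le\frac{3M}{2n}.
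\]
The $M(M+1)/2$ terms with $j_m(i)=i$ contribute an amount $A_0\in[0,M/n]$ to $A$. The other terms correspond to the edges, so $|A-A_0-L|\le D$. Since $|A_0-(1-\theta)A|\le3M/(2n)$,
\[
|\xi_{n,M}-(6L-2)|\le6D+9M/n .
\]

\textbf{Step 3: fluctuations.} Inserting one observation among the other $n-1$ creates at most $2M$ edges. It destroys at most $M$, namely those at rank distance exactly $M$ that straddle it. Each edge has weight in $[0,1]$. Hence, as one observation varies, $nML$ stays in an interval of length $3M$, and the bounded differences inequality applies with $d=3/n$. By Steps 1 and 2, the event in the lemma forces $D\ge t/24$ or $|L-EL|\ge t/8$. By the two classical inequalities, each has probability at most $2e^{-nt^2/288}$.
\end{proof}

Let $\tilde\omega_k=\max\{\xi_{n,M}(U^{(k)},V),\,\xi_{n,M}(V,U^{(k)})\}$. The statistic \eqref{stat} depends only on ranks, $\hat F_k$ preserves sample ranks, and $\hat S$ is nonincreasing. Hence $\hat\omega_k=\tilde\omega_k$ in case (a) of (C1$'$). The next lemma is needed only for case (b).

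\begin{lemma}\label{ties}
Suppose that $P(C\ge T\mid T)\ge\eta>0$ almost surely. There is a constant $K$, depending only on $\eta$, such that for any tie-breaking rule, all $k$ and all $t>0$,
\[
P\bigl(|\hat\omega_k-\tilde\omega_k|\ge t+6M/n\bigr)\le\exp(Kn/M-\eta nt/24).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{ties}]
List the subjects by increasing $T_i$, and cut the list just before each uncensored subject. Let $g_1,\dots,g_n$ be the sizes of the resulting blocks, padded with zeros at the end. The estimator $\hat S$ drops strictly at every uncensored time, so tie-breaking can only permute subjects within blocks. Put $\phi(g)=g\min(g/M,1)$.

Permuting one block of size $g$ changes $\sum_{\text{edges}}\min(R_i,R_j)$ by at most $2nM\phi(g)$. There are two cases.
\begin{itemize}
\item If time is the second argument, $g$ ranks move by less than $g$, and each occurs in at most $2M$ edges. The change is at most $2Mg^2\le2nM\phi(g)$.
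\item If time is the first argument, only edges meeting the block can change. A member of the block has at most $2M$ neighbours. It loses fewer than $g$ inside the block, and fewer than $g$ outside, since it moves by fewer than $g$ places. So at most $2g\min(g,M)=2M\phi(g)$ edges are lost, and the same bound holds for edges gained. Each has weight in $[0,n]$.
\end{itemize}
The terms with $j_m(i)=i$ always total between $0$ and $nM^2$, and the coefficient of the double sum in \eqref{stat} is at most $6/(n^2M)$. Permuting the blocks one at a time therefore gives
\[
|\hat\omega_k-\tilde\omega_k|\le\frac{12}n\sum_{j=1}^n\phi(g_j)+\frac{6M}n .
\]

Given all the event times, subjects are censored independently, each with probability at most $1-\eta$. Thus $P(g_j=g\mid g_1,\dots,g_{j-1})\le(1-\eta)^{g-1}$ for $g\ge1$. Take $\lambda=\eta/2$. From $e^x\le1+xe^x$ and $\phi(g)=\min(g^2/M,g)$,
\[
E\bigl(e^{\lambda\phi(g_j)}\mid g_1,\dots,g_{j-1}\bigr)\le1+\frac KM,\qquad
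K=\lambda\sum_{g\ge1}g^2e^{\lambda g}(1-\eta)^{g-1}<\infty .
\]
Hence $E\exp\{\lambda\sum_j\phi(g_j)\}\le e^{Kn/M}$, and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
Fix $\epsilon>0$ and put $t=\epsilon n^{-\kappa}/3$. For large $n$ we have $15M/n\le t$. Since $|\max(x,y)-\max(x',y')|\le\max(|x-x'|,|y-y'|)$, applying Lemma \ref{conc} in both directions gives
\[
P\bigl(|\tilde\omega_k-(\omega_k-\beta_k)|\ge t+9M/n\bigr)\le8e^{-nt^2/288}.
\]
In case (a), $\hat\omega_k=\tilde\omega_k$. In case (b), $Mt\to\infty$, so the bound in Lemma \ref{ties} is eventually at most $e^{-\eta nt/48}$. In either case there is $\Gamma>0$ such that, for all large $n$ and every $k$,
\begin{equation}\label{key}
P\bigl(|\hat\omega_k-(\omega_k-\beta_k)|\ge\epsilon n^{-\kappa}\bigr)\le9\exp(-\Gamma n^{1-2\kappa}).
\end{equation}

For (i), choose $\epsilon$ so that eventually $\max_k\beta_k\le(c-\epsilon)n^{-\kappa}$. Summing \eqref{key} over $k\le p$ gives \eqref{one}. For (ii), choose $\epsilon$ so that eventually $\min_{k\in\mathcal A}(\omega_k-\beta_k)\ge(c+\epsilon)n^{-\kappa}$. Summing \eqref{key} over $k\in\mathcal A$ gives \eqref{two}.

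For the converse in (i), there are $\epsilon>0$ and, along a subsequence, indices $k=k_n$ with $\beta_k\ge(c+\epsilon)n^{-\kappa}$. By \eqref{key}, $|\hat\omega_k-\omega_k|\ge cn^{-\kappa}$ with probability tending to $1$. For the converse in (ii), there are likewise active indices with $\omega_k-\beta_k\le(c-\epsilon)n^{-\kappa}$. By \eqref{key}, they are discarded with probability tending to $1$.

Finally, under (C2), $n^\kappa\min_{k\in\mathcal A}(\omega_k-\beta_k)\ge2c-n^\kappa\max_k\beta_k$. This proves the last assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{suff}}]
(i) For a fixed law, $\|G_h-G\|^2$ is bounded and tends to $0$ as $h\to0$, by continuity of translation in $L^2$. The mean of $q$ tends to $0$, so $b\to0$. Thus $\beta_k\to0$ uniformly over a finite family of laws, and Theorem \ref{main}(i) gives the assertion for $\kappa=0$. Under (C2), the active $\omega_k$ take finitely many values, all positive. So eventually $\omega_k-\beta_k\ge\frac34\omega_k\ge\frac32cn^{-\kappa}$ for all $k\in\mathcal A$, and Theorem \ref{main}(ii) applies.

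(ii) After extension by zero, $G(\cdot,v)$ has total variation at most $r+2$ on $\mathbb R$. Since $0\le G\le1$,
\[
\|G_h-G\|^2\le\int_0^1\!\int_{\mathbb R}|G(u+h,v)-G(u,v)|\,du\,dv\le(r+2)h .
\]
This holds in both directions, so $\max_k\beta_k\le3(r+2)(M+1)/(2n)=o(n^{-\kappa})$. Theorem \ref{main} gives both conclusions.
\end{proof}

\end{document}
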